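# ISHIKAWA'S ITERATION AND TRUNCATED IMPLICIT PREDICTORS FOR LIPSCHITZIAN PSEUDOCONTRACTIONS IN ARBITRARY BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ishikawa proved in 1974 that his iteration converges for Lipschitzian pseudocontractive self-mappings of compact convex subsets of a Hilbert space. We answer the question of whether this theorem extends to all Banach spaces. Under Ishikawa's original conditions on the parameters, the residuals tend to zero on every bounded convex subset of every Banach space. On compact convex sets, the iterates converge under an additional summability condition, which holds for $\alpha_n=\theta\beta_n$, $\beta_n=(n+n_0)^{-a}$, $0<\theta\le1$ and $1/4<a\le1/2$. Without an additional condition the theorem is false: for $0<a\le1/4$, non-integer $1/\theta$ and large $n_0$, we construct a divergent example in $C[0,1]$. Ishikawa's iteration is the case $\nu=2$ of a scheme that computes an implicit Mann predictor by $\nu\ge2$ Picard steps. The results hold for this scheme with $1/(2\nu)$ in place of $1/4$.

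**Keywords.** Ishikawa iteration; Pseudocontractive mapping; Implicit predictor; Asymptotic regularity; Banach space.

**2020 Mathematics Subject Classification.** 47H06, 47H09, 47J26.

## 1. INTRODUCTION-PRELIMINARIES

Let $X$ be a real Banach space and let $K$ be a nonempty convex subset of $X$. A mapping $S:K\to K$ is called pseudocontractive if $A:=I-S$ satisfies

$$\|x-y\|\le\|x-y+\sigma(Ax-Ay)\|,\quad\forall x,y\in K,\ \sigma>0. \tag{1.1}$$

In a Hilbert space, this means that $\langle Sx-Sy,x-y\rangle\le\|x-y\|^2$. We write $\mathrm{Fix}(S)$ for the fixed-point set. When $S$ is $\ell$-Lipschitzian, we always take $\ell\ge1$.

In 1974, Ishikawa [14] introduced the iteration

$$x_1\in K,\quad x_{n+1}=(1-\alpha_n)x_n+\alpha_nS\big((1-\beta_n)x_n+\beta_nSx_n\big), \tag{1.2}$$

with parameters satisfying

$$0<\alpha_n\le\beta_n\le1,\qquad\lim_{n\to\infty}\beta_n=0,\qquad\sum_{n=1}^\infty\alpha_n\beta_n=\infty. \tag{1.3}$$

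(He also allowed $\alpha_n=0$, which only inserts idle steps.) He proved that $\{x_n\}$ converges to a fixed point if $X$ is a Hilbert space, $K$ is compact and $S$ is a Lipschitzian pseudocontraction. In 2001, Chidume and Mutangadura [8] showed that Mann's iteration can fail in this setting.

Ishikawa's proof rests on the parallelogram law, and the extension of his theorem to Banach spaces is a long-standing problem; see [7, 9]. The known results for explicit iterations in general Banach spaces restrict the mapping or change the algorithm. They treat nonexpansive mappings [1, 10, 15], strong pseudocontractions (see [7]), or schemes with an anchor term [9]. For a recent implicit scheme for semigroups, whose weak convergence theorem assumes conditions on the residuals, see [13].

In 2019, Ceng [6] studied a split variational inclusion together with a family of pseudocontractions in Hilbert spaces. His algorithm is

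$$\begin{cases}u_n=\gamma_nx_n+(1-\gamma_n)S_nu_n,\\ x_{n+1}=a_n\delta f(x_n)+b_nx_n+[(1-b_n)I-a_n\mu F]Gu_n,\end{cases}$$

where $G$ encodes the inclusion, $f$ and $F$ select the limit, and $\gamma_n$ stays away from $0$ and $1$. The pseudocontractions enter only through the implicit predictor $u_n$. For a single mapping, with $G=I$ and $a_n=0$, the algorithm can be written as

$$u_n=(1-\beta_n)x_n+\beta_nSu_n,\qquad x_{n+1}=(1-\theta_n)x_n+\theta_nu_n,\qquad\theta_n:=\alpha_n/\beta_n. \tag{1.4}$$

The predictor cannot in general be computed exactly. If it is replaced by $\nu$ Picard steps, we obtain the explicit scheme

$$\begin{cases}y_n^0=x_n,\quad y_n^{j+1}=(1-\beta_n)x_n+\beta_nSy_n^j\quad(0\le j<\nu),\quad u_n=y_n^\nu,\\ x_{n+1}=(1-\theta_n)x_n+\theta_nu_n=(1-\alpha_n)x_n+\alpha_nSy_n^{\nu-1}.\end{cases} \tag{1.5}$$

For $\nu=1$ this is Mann's iteration, and for $\nu=2$ it is exactly (1.2). Thus Ishikawa's iteration is a truncation of Ceng's predictor in the regime $\gamma_n=1-\beta_n\to1$, which [6] excludes.

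We use this observation to prove the following for Lipschitzian pseudocontractions, every $\nu\ge2$ and parameters satisfying (1.3).

- In every Banach space, $\|x_n-Sx_n\|\to0$ if $K$ is bounded (Theorem 2.1).
- If $K$ is compact, the exact scheme (1.4) converges, and (1.5) converges under an additional summability condition (Theorem 2.2).
- The additional condition cannot be dropped. For $\alpha_n=\theta\beta_n$ with $1/\theta$ not an integer, it gives the exact threshold for power-law parameters (Theorem 2.3 and Corollary 2.1).

The positive results rest on an estimate for $\|x_i-x_n\|$ that uses no geometry of the norm. Two-index estimates of this kind go back to Crandall and Liggett [11] and Kobayashi [16]. Their connection with random walks underlies the residual bounds for nonexpansive mappings in [1, 4, 10], and our comparison function comes from the gambler's ruin problem. For exact resolvent steps in Hilbert spaces, the corresponding residual estimate is due to Brézis and Lions [5]. In the counterexample we prescribe an orbit and then extend the mapping, as in [3, 12], and we use rotations as in [8].

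Three known tools are needed.

**Lemma 1.1** (cf. [16]). *Let $S:K\to K$ be pseudocontractive. Suppose that $u,u'\in K$, $\lambda,\lambda'>0$, $x-u=\lambda(Au+e)$ and $x'-u'=\lambda'(Au'+e')$. Then*

$$\|u-u'\|\le\frac{\lambda'\|x-u'\|+\lambda\|u-x'\|+\lambda\lambda'(\|e\|+\|e'\|)}{\lambda+\lambda'}.$$

*Proof.* Apply (1.1) with $\sigma=\lambda\lambda'/(\lambda+\lambda')$, and note that

$$u-u'+\sigma(Au-Au')=\frac{\lambda'(x-u')+\lambda(u-x')}{\lambda+\lambda'}-\sigma(e-e').\qquad\square$$

**Lemma 1.2** ([17]). *If $E$ is a nonempty subset of $X$ and $\psi:E\to\mathbb R$ is $1$-Lipschitzian, then $x\mapsto\inf_{y\in E}(\psi(y)+\|x-y\|)$ is a $1$-Lipschitzian extension of $\psi$ to $X$.*

**Lemma 1.3** (Banach–Mazur, [2]). *Every separable real Banach space is linearly isometric to a subspace of $C[0,1]$.*

## 2. MAIN RESULTS

Throughout this section, $D$ is the diameter of $K$ and $r_n:=\|x_n-Sx_n\|$. We begin with an estimate for inexact implicit steps.

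**Lemma 2.1.** *Let $K$ be bounded and convex, and let $S:K\to K$ be pseudocontractive. Suppose that $x_m,\dots,x_n$ and $u_m,\dots,u_{n-1}$ belong to $K$ and that, for $m\le k<n$,*

$$x_k-u_k=\lambda_k(Au_k+e_k),\qquad x_{k+1}=(1-\theta_k)x_k+\theta_ku_k,$$

*where $0<\lambda_k\le\Lambda$, $0\le\theta_k\le1$, $\|e_k\|\le\varepsilon\lambda_k$ and $\|x_k-u_k\|\le\eta$. If $R\ge\Lambda$ and $\sum_{k=m}^{n-1}\theta_k\lambda_k^2\ge R^2$, then*

$$\|x_i-x_n\|\le\eta+\Big(\Lambda+\sum_{k=i}^{n-1}\theta_k\lambda_k\Big)\Big(\frac{6D}{R}+4\varepsilon R\Big),\qquad m\le i\le n.$$

*Proof.* Consider the list $x_m,u_m,x_{m+1},u_{m+1},\dots,x_n$. Its entries are distinguished by their positions, even if they coincide as points. To each entry we attach two numbers:

$$s(x_k)=\sum_{j=k}^{n-1}\theta_j\lambda_j,\quad s(u_k)=s(x_k)-\lambda_k,\qquad t(x_k)=\sum_{j=k}^{n-1}\theta_j\lambda_j^2,\quad t(u_k)=t(x_k)-\lambda_k^2.$$

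They obey the same averaging rule as the points:

$$s(x_{k+1})=(1-\theta_k)s(x_k)+\theta_ks(u_k),\qquad t(x_{k+1})=(1-\theta_k)t(x_k)+\theta_kt(u_k). \tag{2.1}$$

Write $P\preceq P'$ if the entry $P$ does not come after $P'$. For such a pair,

$$\sigma(P,P'):=s(P)-s(P')+\Lambda\ge0.$$

Also $t(P)\ge-\Lambda^2$ for every entry. Put $\varphi(\sigma)=\sigma(4R-\sigma)$ on $[0,2R]$ and $\varphi(\sigma)=4R^2$ for $\sigma\ge2R$. This function is concave and nondecreasing. Define

$$W(P,P')=\eta+\frac{D}{R^2}\big(t(P)+t(P')+2\Lambda^2\big)+\Big(\frac{D}{R^2}+\varepsilon\Big)\varphi\big(\sigma(P,P')\big).$$

All three terms are nonnegative. We claim that

$$\|P-P'\|\le W(P,P')\quad\text{whenever }P\preceq P'. \tag{2.2}$$

We use induction on the sum of the two positions.

*Case 1: $P=x_m$, or $\sigma(P,P')\ge R$.* Since $t(x_m)\ge R^2$ and $\varphi(R)=3R^2$, we have $W(P,P')\ge D$, and (2.2) holds. In the remaining cases we assume that Case 1 does not apply.

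*Case 2: $P=u_j$ and $P'\in\{u_j,x_{j+1}\}$.* Here $\|P-P'\|\le\eta$.

*Case 3: $P=x_{j+1}$.* The convexity of the norm, the induction hypothesis, (2.1) and the concavity of $\varphi$ give

$$\|P-P'\|\le(1-\theta_j)W(x_j,P')+\theta_jW(u_j,P')\le W(P,P').$$

*Case 4: $P=u_j$ and $P'=x_{k+1}$ with $k>j$.* We have $P\preceq x_k\preceq u_k$, so the argument of Case 3 applies to the second entry.

*Case 5: $P=u_j$ and $P'=u_k$ with $k>j$.* Put $p=\lambda_k/(\lambda_j+\lambda_k)$ and $\sigma=\sigma(u_j,u_k)<R$. By Lemma 1.1 and the induction hypothesis,

$$\|u_j-u_k\|\le pW(x_j,u_k)+(1-p)W(u_j,x_k)+\varepsilon\lambda_j\lambda_k. \tag{2.3}$$

The numbers $\sigma(x_j,u_k)=\sigma+\lambda_j$ and $\sigma(u_j,x_k)=\sigma-\lambda_k$ lie in $[0,2R]$, where $\varphi$ is quadratic. Moreover,

$$p\lambda_j-(1-p)\lambda_k=0,\qquad p\lambda_j^2+(1-p)\lambda_k^2=\lambda_j\lambda_k.$$

Hence, in the weighted average in (2.3), the value of $\varphi$ falls by $\lambda_j\lambda_k$ and the sum of the two $t$-values rises by $\lambda_j\lambda_k$. The right side of (2.3) therefore equals $W(u_j,u_k)$. This proves (2.2).

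Finally, take $P=x_i$ and $P'=x_n$. The assertion follows from $t(x_i)\le\Lambda s(x_i)$, $s(x_n)=t(x_n)=0$, $\varphi(\sigma)\le4R\sigma$ and $\Lambda\le R$. $\square$

Next we put (1.5) into this form. Let $S$ be $\ell$-Lipschitzian and suppose that $\ell\beta_k\le1/2$. Since $\|y_k^{j+1}-y_k^j\|\le(\ell\beta_k)^j\beta_kr_k$, we have

$$\|y_k^j-x_k\|\le2\beta_kr_k\quad(0\le j\le\nu),\qquad\|x_{k+1}-x_k\|\le2\alpha_kr_k. \tag{2.4}$$

Set $\lambda_k=\beta_k/(1-\beta_k)\in[\beta_k,2\beta_k]$ and $e_k=Su_k-Sy_k^{\nu-1}$. Then

$$x_k-u_k=\lambda_k(Au_k+e_k),\qquad\|e_k\|\le(\ell\beta_k)^\nu r_k. \tag{2.5}$$

**Lemma 2.2.** *Let $K$ be bounded and convex, let $S:K\to K$ be an $\ell$-Lipschitzian pseudocontraction, and let $\{x_k\}$ be generated by (1.5) with $0<\alpha_k\le\beta_k\le1$. Suppose that $\beta_k\le b\le2^{-11}/\ell$ and $r_k\le\rho$ for $m\le k<n$. If $R\ge1$ and $\sum_{k=m}^{n-1}\alpha_k\beta_k\ge R^2$, then*

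$$r_n\le\frac{18D}{R}+\Big(\frac14+12\ell^\nu b^{\nu-1}R\Big)\rho. \tag{2.6}$$

*Proof.* Put $\kappa=1/(64\ell)$, so that $b\le\kappa/32$. Since $\sum_{k=m}^{n-1}\alpha_k\ge1$, there is an index $i\ge m$ with

$$\kappa\le\tau:=\sum_{k=i}^{n-1}\alpha_k\le2\kappa.$$

By (2.4) and (2.5), Lemma 2.1 applies with $\Lambda=2b$, $\eta=2b\rho$ and $\varepsilon=\ell^\nu b^{\nu-1}\rho$. We have $\eta\le\tau\rho/16$ and $\Lambda+\sum_{k=i}^{n-1}\theta_k\lambda_k\le3\tau$. Thus

$$\|x_i-x_n\|\le\tau\Big(\frac{\rho}{16}+\frac{18D}{R}+12\varepsilon R\Big).$$

On the other hand, $x_i-x_n=\sum_{k=i}^{n-1}\alpha_k(x_k-Sy_k^{\nu-1})$. For $i\le k<n$, (2.4) gives

$$\|x_k-Sy_k^{\nu-1}-Ax_n\|\le\ell\|y_k^{\nu-1}-x_k\|+2\ell\|x_k-x_n\|\le(2\ell b+4\ell\tau)\rho\le\frac{3\rho}{16}.$$

Hence $\tau r_n\le\|x_i-x_n\|+3\tau\rho/16$, and (2.6) follows. $\square$

**Theorem 2.1.** *Let $K$ be a nonempty bounded convex subset of a real Banach space, and let $S:K\to K$ be a Lipschitzian pseudocontraction. Let $\nu\ge2$, and let $\{x_n\}$ be generated by (1.5) with parameters satisfying (1.3). Then*

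$$\lim_{n\to\infty}\|x_n-Sx_n\|=0.$$

*If $K$ is compact, then $\operatorname{dist}(x_n,\mathrm{Fix}(S))\to0$. If, in addition, $\mathrm{Fix}(S)$ is totally disconnected (for example, a singleton), then $\{x_n\}$ converges strongly to a fixed point.*

*Proof.* Put $b_m=\sup_{k\ge m}\beta_k$, $\rho_m=\sup_{k\ge m}r_k\le D$ and $\rho=\limsup_nr_n$. Fix $R\ge1$. For each large $m$, Lemma 2.2 applies to all sufficiently large $n$, because $\sum_k\alpha_k\beta_k=\infty$. Thus

$$\rho\le\frac{18D}{R}+\Big(\frac14+12\ell^\nu b_m^{\nu-1}R\Big)\rho_m.$$

Since $\nu\ge2$ and $b_m\to0$, letting $m\to\infty$ gives $\rho\le24D/R$. As $R$ is arbitrary, $\rho=0$.

If $K$ is compact, every cluster point of $\{x_n\}$ is therefore a fixed point, which gives the second assertion. The cluster set of a sequence in a compact metric space is connected when the distances between successive terms tend to zero. By (2.4), this gives the last assertion. $\square$

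We now allow an arbitrary fixed-point set. Put $t_n=\sum_{k=1}^n\alpha_k\beta_k$.

**Theorem 2.2.** *Let $K$ be a nonempty compact convex subset of a real Banach space, let $S:K\to K$ be a Lipschitzian pseudocontraction, and assume (1.3). Then $\{x_n\}$ converges strongly to a fixed point of $S$ in each of the following cases:*

(i) *$\{x_n\}$ is generated by (1.5) with $\nu\ge2$, and $\sum_n\alpha_n\beta_n^\nu<\infty$;*

(ii) *$\{x_n\}$ is generated by (1.5) with $\nu\ge2$, the sequence $\{\beta_n\}$ is nonincreasing, and*

$$\sum_{n=1}^\infty\frac{\alpha_n\beta_n^\nu}{\sqrt{t_n}}<\infty; \tag{2.7}$$

(iii) *$\{x_n\},\{u_n\}\subset K$ satisfy the exact scheme (1.4).*

*In case (ii), $\|x_n-Sx_n\|=O(t_n^{-1/2})$. This rate holds also when $K$ is only bounded and convex.*

*Proof.* Consider first (1.5). By Theorem 2.1, $\{x_n\}$ has a cluster point $p\in\mathrm{Fix}(S)$. For large $n$, (1.1) and (2.5) give

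$$\|u_n-p\|\le\|u_n-p+\lambda_nAu_n\|\le\|x_n-p\|+\lambda_n\|e_n\|,$$

and therefore

$$\|x_{n+1}-p\|\le\|x_n-p\|+2\ell^\nu\alpha_n\beta_n^\nu r_n. \tag{2.8}$$

If $\sum_n\alpha_n\beta_n^\nu r_n<\infty$, then $\|x_n-p\|$ has a limit, which must be $0$. This proves (i). It also reduces (ii) to the stated rate, which we now prove without compactness.

Let $m=m(n)$ be the least index with $t_m\ge t_n/2$. Then $m(n)\to\infty$. By monotonicity and (2.7),

$$\frac12\beta_n^{\nu-1}\sqrt{t_n}\le\sum_{k=m}^n\frac{\alpha_k\beta_k^\nu}{\sqrt{t_k}}\longrightarrow0. \tag{2.9}$$

If $t_n\ge4$, then $\sum_{k=m}^{n-1}\alpha_k\beta_k\ge t_n/2-1\ge t_n/4$. For large $n$, apply Lemma 2.2 with $b=\beta_m$ and $R=\sqrt{t_n}/2\le\sqrt{t_m}$. By (2.9), $b^{\nu-1}R\to0$, so eventually

$$r_n\le\frac{36D}{\sqrt{t_n}}+\frac12\max_{m\le k<n}r_k.$$

Since $t_n\le2t_k$ for $k\ge m$, it follows that

$$r_n\sqrt{t_n}\le36D+\frac1{\sqrt2}\max_{k<n}r_k\sqrt{t_k}.$$

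By induction, $\{r_n\sqrt{t_n}\}$ is bounded. This proves (ii).

For (1.4), we have $\|u_n-x_n\|\le\beta_nr_n+\ell\beta_n\|u_n-x_n\|$. Hence, for large $n$, (2.4) and (2.5) hold with $u_n$ in place of $y_n^{\nu-1}$ and $y_n^\nu$, and with $e_n=0$. The proofs of Lemma 2.2 and Theorem 2.1 apply with $\varepsilon=0$, and (2.8) holds without its last term. This proves (iii). $\square$

The next theorem shows that the error in (2.8) can accumulate.

**Theorem 2.3.** *Let $\nu\ge2$ and $0<\theta\le1$. Assume one of the following:*

(a) *$1/\theta$ is not an integer and $0<a\le1/(2\nu)$;*

(b) *$\theta=1$ and $0<a\le1/(2\nu+2)$.*

*Then, for every sufficiently large integer $n_0$, there are a compact convex set $K\subset C[0,1]$, a $2$-Lipschitzian pseudocontraction $S:K\to K$ and a point $x_1\in K$ such that the sequence generated by (1.5) with $\beta_n=(n+n_0)^{-a}$ and $\alpha_n=\theta\beta_n$ does not converge. These parameters satisfy (1.3).*

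*Proof.* We shift the index, so that the iteration starts at $n_1=n_0+1$ and $\beta_n=n^{-a}$. Put $q=\nu-1$ in case (a) and $q=\nu$ in case (b). In both cases

$$a(q+1)\le\frac12,\qquad a\le\frac14. \tag{2.10}$$

In particular, (1.3) holds. All constants below depend only on $\nu,\theta,a$, and $n_1$ is large in terms of these numbers.

The points at which (1.5) evaluates $S$ carry the *labels* $(n,j)$ with $n\ge n_1$ and $0\le j<\nu$. Put $L_k=k^a\log^2k$. Two distinct labels $(k,j)$ and $(n,j')$ with $k\le n$ are called *near* if $n-k\le L_k$, and *far* otherwise.

We construct points $y_n^j=(w_n^j,z_n^j)$ in a product $Y\times Z$ with the maximum norm. The first component rotates slowly and separates near labels. The second component separates far labels and moves back and forth indefinitely.

*Step 1: the rotating component.* Let $Y$ be complex $\ell_2$, regarded as a real Hilbert space. Define

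$$Q=\{w\in Y:|w(m)|\le2/m\ \text{ for all }m\ge1\},\qquad(Bw)(m)=\mathrm i\,2^{-m}w(m),\qquad S_Y=P_Q+B,$$

where $P_Q$ is the metric projection. The set $Q$ is compact and convex, and $S_Y$ maps $2Q$ into itself. The mapping $S_Y$ is $\frac32$-Lipschitzian. It is pseudocontractive because $P_Q$ is nonexpansive and $B$ is skew.

Let $w_n$ and $w_n^j$ be generated by (1.5) for the linear mapping $I+B$, starting from $w_{n_1}(m)=1/m$. Fix $m$, and put $\omega=2^{-m}$ and $\pi_n^j=\sum_{0\le p<j}(\beta_n(1+\mathrm i\omega))^p$. Then

$$w_n^j(m)=(1+\mathrm i\omega\beta_n\pi_n^j)\,w_n(m),\qquad w_{n+1}(m)=(1+\mathrm i\omega\alpha_n\pi_n^\nu)\,w_n(m). \tag{2.11}$$

Uniformly in $m$, we have $\pi_n^j=1+O(\beta_n)$ for $1\le j\le\nu$, and $\operatorname{Im}\pi_n^\nu=\omega\beta_n(1+O(\beta_n))$. Therefore

$$|1+\mathrm i\omega\alpha_n\pi_n^\nu|^2=1-\omega^2\beta_n^2\big(\theta(2-\theta)+O(\beta_n)\big)\in[1-2\omega^2\beta_n^2,\,1]. \tag{2.12}$$

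It follows that all $w_n^j$ lie in $Q$, where $S_Y=I+B$. So these points are also generated by $S_Y$.

We claim that there is a constant $c_0>0$ such that, with

$$g_k:=\frac{c_0\,\beta_k^q\,k^{a-1/2}}{\log k},$$

all near labels satisfy

$$\|w_n^{j'}-w_k^j\|\ge3g_k. \tag{2.13}$$

Given $k$, choose $m$ with $\frac12k^{a-1/2}<\omega=2^{-m}\le k^{a-1/2}$. Then $1\le m\le\log k$. Since $\sum_{p\le k}p^{-2a}\le2k^{1-2a}$, (2.12) gives $|w_k(m)|\ge e^{-4}/\log k$. It therefore suffices to find $c>0$ such that

$$|w_n^{j'}(m)-w_k^j(m)|\ge c\,\omega\beta_k^q|w_k(m)|. \tag{2.14}$$

For $0\le j<j'\le\nu$, (2.11) gives

$$|w_k^{j'}(m)-w_k^j(m)|\ge\tfrac12\omega\beta_k^{j+1}|w_k(m)|.$$

This proves (2.14) when $n=k$. It also proves (2.14) when $\theta=1$ and $(n,j')=(k+1,0)$, since then $w_{k+1}^0=w_k^\nu$ and $q=\nu$.

For the other pairs, put $\chi_0=0$ and $\chi_j=1$ for $j\ge1$. As $k\to\infty$, we have $L_k/k\to0$ and $\omega\beta_kL_k\to0$. Multiplying the factors in (2.11), we obtain

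$$\frac{w_n^{j'}(m)}{w_k(m)}-1=\mathrm i\omega\beta_kV(1+o(1)),\qquad\frac{w_k^j(m)}{w_k(m)}-1=\mathrm i\omega\beta_k\chi_j(1+o(1)),$$

uniformly for $0<n-k\le L_k$, where $V=\theta(n-k)+\chi_{j'}$. For the pairs that remain, $V$ ranges over a fixed closed subset of $[0,\infty)$ containing neither $0$ nor $1$. Hence $|V-\chi_j|\ge c'(1+V)$ for some $c'>0$. Subtracting the two formulas proves (2.14), even with $\beta_k$ in place of $\beta_k^q$. Thus (2.13) holds.

*Step 2: the drifting component.* Let $\Gamma$ be the product of copies of $\{-1,1\}$, one for each label and one for an extra symbol $*$. Let $Z=C(\Gamma)$. Denote the coordinate functions by $\epsilon_{n,j}$ and $\epsilon_*$, and the constant function by $\mathbf 1$. Since the signs can be chosen independently, finite sums satisfy

$$\Big\|c\mathbf 1+\sum_\iota c_\iota\epsilon_\iota\Big\|=|c|+\sum_\iota|c_\iota|. \tag{2.15}$$

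Put $\delta_n=\beta_ng_n$ and

$$b_{n,p}=\frac32\beta_n\Big(-\frac{\beta_n}{2}\Big)^p,\qquad\mu_n=\theta\sum_{0\le p<\nu}b_{n,p},\qquad\mu_n^+=\theta\sum_{0\le p<\nu}|b_{n,p}|.$$

Because $\nu\ge2$, the negative weight $b_{n,1}$ occurs in these sums. Consequently,

$$\alpha_n\le\mu_n\le\tfrac32\alpha_n,\qquad(1+\beta_n)\mu_n\le\mu_n^+\le2\mu_n. \tag{2.16}$$

The excess of $\mu_n^+$ over $\mu_n$ is what permits the drift.

The product $\mu_n\delta_n$ is comparable to $n^{-a(q+1)-1/2}/\log n$. By (2.10), $\sum_n\mu_n\delta_n=\infty$. We can therefore choose $s_n\in[0,1]$ such that

$$s_{n_1}=0,\qquad|s_{n+1}-s_n|\le\mu_n\delta_n/8,$$

and $\{s_n\}$ takes each of the values $0$ and $1$ infinitely often. Define

$$v_n^j=s_n\mathbf 1+g_n\epsilon_{n,j}.$$

Starting from $z_{n_1}=2g_{n_1}\epsilon_*$, let

$$z_n^0=z_n,\qquad z_n^{j+1}=(1-\beta_n)z_n+\beta_n\big(\tfrac32v_n^j-\tfrac12z_n^j\big),\qquad z_{n+1}=(1-\theta)z_n+\theta z_n^\nu. \tag{2.17}$$

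With $h_n^j=\sum_{0\le p<j}b_{n,p}\in[0,\frac14]$, induction on $j$ gives

$$z_n^j=(1-h_n^j)z_n+\sum_{0\le p<j}b_{n,p}v_n^{j-1-p},\qquad z_{n+1}=(1-\mu_n)z_n+\theta\sum_{0\le p<\nu}b_{n,p}v_n^{\nu-1-p}. \tag{2.18}$$

Write $z_n=d_n\mathbf 1+\xi_n$ and $z_n^j=d_n^j\mathbf 1+\xi_n^j$, where $\xi_n$ and $\xi_n^j$ are combinations of coordinate functions. The function $\xi_n$ involves only $\epsilon_*$ and the $\epsilon_{k,j}$ with $k<n$. Thus (2.15) and (2.18) give

$$\|\xi_{n+1}\|=(1-\mu_n)\|\xi_n\|+\mu_n^+g_n,\qquad|d_{n+1}-s_{n+1}|\le(1-\mu_n)|d_n-s_n|+\mu_n\delta_n/8.$$

The sequences $\{g_n\}$ and $\{\delta_n\}$ decrease to zero, and $\delta_{n+1}/\delta_n=1-O(1/n)\ge1-\mu_n/2$. Using (2.16), we obtain by induction

$$g_n+\delta_n\le\|\xi_n\|\le2g_{n_1}\le1,\qquad|d_n-s_n|\le\delta_n/4.$$

The first formula in (2.18) now yields

$$\|\xi_n^j\|\ge(1-h_n^j)(g_n+\delta_n)+h_n^jg_n\ge g_n+\tfrac34\delta_n,\qquad|d_n^j-s_n|\le\tfrac14\delta_n. \tag{2.19}$$

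*Step 3: the prescribed values are nonexpansive.* Put $y_n^j=(w_n^j,z_n^j)$. We claim that, for distinct labels with $k\le n$,

$$\|v_n^{j'}-v_k^j\|=|s_n-s_k|+g_n+g_k\le\|y_n^{j'}-y_k^j\|. \tag{2.20}$$

The equality follows from (2.15). For near labels,

$$|s_n-s_k|\le L_k\beta_k\delta_k=g_k\beta_k\log^2k\le g_k,$$

so the inequality follows from (2.13).

Now let the labels be far. Let $\zeta$ be the part of $\xi_n^{j'}$ that involves $\epsilon_*$ and the coordinate functions with first index at most $k$. By (2.18),

$$\zeta=(1-h_n^{j'})\prod_{k<p<n}(1-\mu_p)\,\xi_{k+1}.$$

Since $n-k>L_k$, it follows that

$$\|\zeta\|\le\exp\Big(-\frac\theta2\log^2k\Big)\le\frac{\delta_k}{4}.$$

The functions $\xi_n^{j'}-\zeta$ and $\zeta-\xi_k^j$ involve disjoint sets of coordinates. By (2.15) and (2.19),

$$\begin{aligned}\|z_n^{j'}-z_k^j\|&\ge|d_n^{j'}-d_k^j|+\|\xi_n^{j'}\|+\|\xi_k^j\|-2\|\zeta\|\\&\ge|s_n-s_k|+g_n+g_k+\tfrac12(\delta_n+\delta_k)-\tfrac12\delta_k.\end{aligned}$$

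This proves (2.20).

*Step 4: the set and the mapping.* Equip $\Gamma$ with the metric

$$d_\Gamma(\gamma,\gamma')=\max\Big\{g_{n_1}|\gamma_*-\gamma'_*|,\ \sup_{n,j}g_n|\gamma_{n,j}-\gamma'_{n,j}|\Big\}.$$

Since $g_n\to0$, this metric induces the product topology. Let $K_0$ consist of the $z\in Z$ with $\|z\|\le2$ that are $1$-Lipschitzian for $d_\Gamma$. This set is convex and symmetric, and it is compact by the Arzelà–Ascoli theorem. For $x\in Y\times Z$, define

$$N(x)(\gamma)=\min\Big\{2,\ \inf_{n,j}\big(v_n^j(\gamma)+\|x-y_n^j\|\big)\Big\},$$

where the infimum runs over all labels. Each $v_n^j$ belongs to $K_0$, and hence so does $N(x)$. By (2.20) and Lemma 1.2, $N$ is nonexpansive and $N(y_n^j)=v_n^j$. Set

$$K=2Q\times3K_0,\qquad S(w,z)=\big(S_Yw,\ \tfrac32N(w,z)-\tfrac12z\big).$$

Then $K$ is compact and convex, $S(K)\subset K$, and $S$ is $2$-Lipschitzian.

To verify (1.1), take $x=(w,z)$ and $x'=(w',z')$ in $K$, and let $\sigma>0$. If $\|x-x'\|=\|w-w'\|$, then (1.1) follows from the pseudocontractivity of $S_Y$. Otherwise $\|x-x'\|=\|z-z'\|$, and the second component of $x-x'+\sigma(Ax-Ax')$ has norm at least

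$$\big(1+\tfrac32\sigma\big)\|z-z'\|-\tfrac32\sigma\|N(x)-N(x')\|\ge\|x-x'\|.$$

So $S$ is pseudocontractive.

The point $(w_{n_1},z_{n_1})$ belongs to $K$. By Step 1 and (2.17), the scheme (1.5) started there generates exactly the points $y_n^j$ and $x_n=(w_n,z_n)$. By (2.15) and (2.19),

$$\|x_n-x_k\|\ge|d_n-d_k|\ge|s_n-s_k|-\tfrac14(\delta_n+\delta_k).$$

Since $\{s_n\}$ visits both $0$ and $1$ infinitely often, $\{x_n\}$ is not a Cauchy sequence. Finally, $Y\times Z$ is separable, so Lemma 1.3 transfers the example to $C[0,1]$. $\square$

**Corollary 2.1.** *Let $\nu\ge2$, $0<a\le1/2$ and $0<\theta\le1$. Consider (1.5) with $\beta_n=(n+n_0)^{-a}$ and $\alpha_n=\theta\beta_n$. If $a>1/(2\nu)$, then the iteration converges to a fixed point for every $n_0\ge0$, every Lipschitzian pseudocontractive self-mapping of a compact convex subset of a Banach space, and every starting point. If $1/\theta$ is not an integer, the condition $a>1/(2\nu)$ is also necessary for this conclusion.*

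*Proof.* For $a=1/2$, Theorem 2.2 (i) applies. For $a<1/2$, $t_n$ is comparable to $n^{1-2a}$, so the terms in (2.7) are comparable to $n^{-a\nu-1/2}$. They are summable when $a>1/(2\nu)$. Necessity follows from Theorem 2.3 (a). $\square$

**Remark 2.1.** Take $\nu=2$. For the standard choice $\alpha_n=\beta_n=n^{-1/2}$, Ishikawa's theorem holds in every Banach space. It also holds in every Banach space for all parameters in (1.3) when the fixed point is unique. In its full generality it fails in $C[0,1]$, even with $\alpha_n=\beta_n$. We have not decided the range $1/6<a\le1/4$ when $\alpha_n=\beta_n$. Nor have we decided whether (1.3) alone gives convergence in uniformly convex spaces.

**Remark 2.2.** In comparison with [6, Theorem 2.1], the Hilbert space is replaced by an arbitrary Banach space, the predictor weight $\gamma_n=1-\beta_n$ tends to $1$, and each step of (1.5) needs only $\nu$ evaluations of $S$. Our results concern one mapping and use compactness for strong convergence, so they do not contain that theorem. Theorems 2.2 (iii) and 2.3 show what is gained by solving the implicit equation. On compact convex sets, the exact scheme converges for all parameters in (1.3), whereas for each fixed $\nu\ge2$ the truncated scheme fails for some of them.
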